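# Infinite Trajectories of Smooth Controllable Markov Chains Are as Easy to Learn as Two Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generative model is often run autoregressively, with each output serving as the next covariate. We study the law of the resulting infinite trajectory when the model is fitted to $n$ steps of a stationary Markov chain. The states lie on an unknown closed $d$-dimensional manifold, and each transition lies on an unknown, state-dependent $m$-dimensional submanifold. Two consecutive frames have an $\alpha$-Hölder density that is bounded below, with $\alpha\ge1$. Under geometric regularity, connectedness and controllability conditions, the generated and true trajectories can be coupled to stay within $O\big((\log n/n)^{(\alpha+1)/(2\alpha+d+m)}\big)$ of each other at all times, almost surely. This rate is minimax-optimal; when $d=m=1$ our upper bound has an extra logarithm. If $m<2+d/\alpha$, it is polynomially faster than the best possible rate for a single transition. Without controllability, the minimax risk can be of constant order after $O(\log n)$ steps. The main tool is an inequality that compares trajectory laws through their two-frame laws. For Lipschitz densities on a flat torus, a conditional diffusion model trained by unrestricted score matching with a noise-augmented covariate attains the rate.

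## 1 Introduction

Conditional diffusion models generate video, weather scenarios and simulated environments one frame at a time, and their statistical theory mostly concerns one such step. Tang, Lin and Yang [1] allow a covariate of intrinsic dimension $d$ and a response on a covariate-dependent manifold of dimension $m$. For $\alpha$-smooth densities they obtain, up to logarithms, the Wasserstein rate

$$
n^{-\frac{\alpha}{2\alpha+d}}\ \vee\ n^{-\frac{\alpha+1}{2\alpha+d+m}},\tag{1}
$$

which is minimax-optimal [2]. The first term is the cost of regressing on the covariate.

This guarantee cannot be iterated as it stands. It is an average over the true covariate law, whereas a generated frame typically lies off the true manifold. Even a uniform one-step bound leaves two questions open: must the error grow with the horizon, and must a trajectory pay the regression cost in (1)? For the classes studied here, the answer to both is no. Our contributions are as follows.

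- **A two-frame inequality.** The distance between two stationary Markov trajectory laws is at most the Wasserstein distance between their two-frame laws, times a factor measuring how fast one chain forgets its past and the other its future (Theorem 1).
- **An exact criterion.** For smooth chains with positive densities on connected moving manifolds, the almost-sure version of this forgetting holds in both time directions if and only if the chain is controllable (Theorem 3).
- **Minimax rates at infinite horizon.** For controllable chains of this kind with $\alpha\ge1$, the stationary trajectory law is learned without the regression term. Generation from a prescribed first frame has rate (1), up to logarithms, uniformly over first frames and times (Theorem 4).
- **An optimal diffusion model.** On a flat torus with Lipschitz densities, noise-augmented score matching attains the trajectory rate up to logarithms. For the expected error per frame, a Doeblin condition suffices and the transition density may vanish (Theorem 2).

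**Other related works.** Recent analyses of sequential generation add total variation errors over time [3], use a Grönwall recursion [4], assume a concentrability constant that may depend on the horizon [5], or control one-time marginals [6]. Perturbation theory for Markov chains bounds marginals and time averages in terms of a one-step kernel error [7, 8]. Bounds of that form retain the regression term. The rate we obtain is the one known, in finite-order Wasserstein distances, for a single smooth distribution of dimension $d+m$ [9, 10].

We borrow the comparison of Wasserstein and negative Sobolev norms from [9, 10], and local polynomial control of manifolds from [11]. Our splicing argument is modeled on the shadowing lemma of hyperbolic dynamics [12], and Lemma 2 uses Dobrushin's oscillation estimate [13]. The link between controllability and mixing is well established [14]. Covariate noise augmentation comes from [15] and was analyzed for imitation learning in [16]. The chain it produces here is essentially Rajarshi's smoothed Markov bootstrap [17].

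## 2 Autoregressive Generation and Its Diffusion Variant

### 2.1 Markov chains and two-frame laws

Let $M\subset\mathbb R^D$ be compact, and let $\nu=\nu_P$ be a law on $M\times M$ whose marginals both equal $\pi$. Its forward and backward kernels are given by

$$
\nu(dx,dy)=\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx).
$$

We write $\mathbb P$ for the law of the stationary chain $(X_t)_{t\ge0}$, and $\mathbb P_x$ for its law when started at $x$. We observe one stationary segment $X_0,\dots,X_n$. *Free-running generation* estimates $\mathbb P$. *Prompted generation* estimates $\mathbb P_x$ for all $x\in M$.

### 2.2 Distances between trajectory laws

For $p\in[1,\infty]$, let $W_p$ be the Wasserstein distance. For laws of infinite sequences, put

$$
\mathbb W_p(\mathbb A,\mathbb B)=\inf_{\text{couplings}}\ \sup_{t\ge0}\ \|A_t-B_t\|_{L^p}.
$$

For stationary laws, $\mathbb W_1$ is the process distance of [18]. The bound $\mathbb W_\infty\le\delta$ means that $\sup_t|A_t-B_t|\le\delta$ almost surely under some coupling. It gives $\mathbb A(E)\le\mathbb B(E^\delta)$ for every closed set $E$ of trajectories, where $E^\delta$ is the closed uniform $\delta$-neighborhood. There is no additive error, so this applies to arbitrarily rare events.

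**Definition** (forgetting constant). $\Lambda_p(P)$ is the infimum of $\sum_{t\ge0}a_t$ over nonnegative sequences with the following property: for all $x,x'\in M$, some coupling of $\mathbb P_x$ and $\mathbb P_{x'}$ satisfies $\|X_t-X'_t\|_{L^p}\le a_t|x-x'|$ for all $t$. The coupling need not be Markovian.

### 2.3 Conditional diffusion with a noise-augmented covariate

Identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with the unit circle and take $M=\mathbb T^d$. Let $B,B'$ be independent Brownian motions on $\mathbb T^d$, and let $\phi_s$ be the heat kernel. Set $X_{n+1}:=X_0$ and consider the score matching risk

$$
\sum_{i=0}^n\int_\tau^T\mathbb E\big|S(X_{i+1}+B_s,\ X_i+B'_\tau,\ s)-\nabla\log\phi_s(B_s)\big|^2\,ds .
$$

The covariate is noised to the same level $\tau$ at which sampling stops. The minimizer over all measurable $S$ is

$$
\widehat S(y,x,s)=\nabla_y\log\sum_{i=0}^n\phi_\tau(x-X_i)\,\phi_s(y-X_{i+1}).
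$$

Given the current frame $x$, the next frame is $Y_{T-\tau}$, where $Y_0$ is uniform and $dY_u=\widehat S(Y_u,x,T-u)\,du+dB_u$. The first frame is a uniformly chosen training frame, noised to level $\tau$. We call the resulting trajectory law $\widehat{\mathbb P}^{\rm diff}$.

## 3 Main Theoretical Results

Throughout, $\alpha\ge1$, $n$ is large and $\ell=(\log n)/n$. Constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on the model parameters $D,d,m,k,\alpha,L$. We write $\|\cdot\|_\beta$ for the Hölder norm; for integer $\beta$ it requires Lipschitz derivatives of order $\beta-1$. In lower bounds, $L$ is assumed large enough.

### 3.1 The two-frame inequality

**Theorem 1** (Two-frame inequality). *Let $P$ and $Q$ be stationary Markov chains on compact, possibly different, subsets of $\mathbb R^D$. For every $p\in[1,\infty]$ for which $\Lambda_p(P)$ and $\Lambda_p(Q^*)$ are finite,*

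$$
\tfrac12W_p(\nu_P,\nu_Q)\ \le\ \mathbb W_p(\mathbb P,\mathbb Q)\ \le\ \big(1+3\Lambda_p(P)+3\Lambda_p(Q^*)\big)\,W_p(\nu_P,\nu_Q).
$$

**Remark 1.** The right side involves joint laws rather than conditional ones. A kernel error that oscillates rapidly in the covariate is large conditionally but small jointly. This is why the regression term disappears.

### 3.2 Mixing chains on a flat state space

**Assumption A** (smoothness and mixing). $M=\mathbb T^d$. With respect to Haar probability measure, $\nu$ has a density $f$ with $\|f\|_\alpha\le L$. The stationary density and the $k$-step transition density are at least $1/L$.

Let $\mathcal E$ denote this class. When $k>1$, the density $f$ may vanish, so the steps may be local.

**Theorem 2** (Flat state space). *Let $d\ge2$.*

*(a) We have*

$$
\inf_{\widehat{\mathbb P}}\sup_{\mathcal E}\ \mathbb E\,\mathbb W_1(\widehat{\mathbb P},\mathbb P)\asymp n^{-\frac{\alpha+1}{2\alpha+2d}},
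$$

*whereas*

$$
\inf_{\widehat P}\sup_{\mathcal E}\ \mathbb E\int W_1\big(\widehat P(x,\cdot),P(x,\cdot)\big)\,\pi(dx)\gtrsim n^{-\frac{\alpha}{2\alpha+d}}.\tag{2}
$$

*(b) Suppose Assumption A holds with $\alpha=1$. Take $\tau=\ell^{1/(d+1)}$ and $T=2\log n$. With probability at least $1-n^{-1}$,*

$$
\mathbb W_1(\widehat{\mathbb P}^{\rm diff},\mathbb P)\le C\ell^{1/(d+1)}.
$$

*If $k=1$, the same bound holds for $\mathbb W_\infty$.*

*For $d=1$, these statements hold with an extra factor $\log n$ in the upper bounds.*

**Remark 2.** For $\alpha=1$, the diffusion model generates an infinite trajectory with error about $n^{-1/(d+1)}$, while no method estimates one transition better than $n^{-1/(d+2)}$. The generator is an ordinary sequential sampler. Only the coupling that certifies its accuracy looks into the future.

**Remark 3.** For $\alpha<1$, no two-frame inequality holds uniformly over the class. On $\mathbb T$, with $1/h\ge2$ an integer, take

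$$
f(x,y)=1+ch^\alpha\{\cos x\cos(y/h)+\cos(x/h)\cos y\}.
$$

This law is within $O(h^{1+\alpha})$ of the uniform law in $W_1$, but $\mathbb E[\cos X_0\cos X_2]=c^2h^{2\alpha}/8$.

### 3.3 Chains on unknown moving manifolds

A compact submanifold $A$ without boundary is *$(\beta,L)$-regular* if it lies in $B(0,L)$ and, in each ball $B(u,1/L)$ with $u\in A$, coincides with the graph over $T_uA$ of a map of $\beta$-Hölder norm at most $L$. An *$L$-submersion* is a map whose differential everywhere has a right inverse of norm at most $L$.

**Assumption B** (geometry). $M\subset\mathbb R^D$ is connected and has dimension $d$. The support $R\subset M\times M$ of $\nu$ has dimension $d+m$, where $1\le m\le d$. Both are $(\alpha+1,L)$-regular. Both projections $R\to M$ are $L$-submersions with connected fibers.

**Assumption C** (density). The density of $\nu$ with respect to volume on $R$ is at least $1/L$ and is the restriction of a function with $\|f\|_\alpha\le L$.

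Thus $P(x,\cdot)$ lives on the moving manifold $M_x=\{y:(x,y)\in R\}$. This is the Markov counterpart of the model of [1] with $\alpha_X=\alpha_Y=\alpha$ and $\beta_X=\beta_Y=\alpha+1$. We use the weakly continuous versions of the kernels. Define

$$
\Omega_K=\{(x_0,\dots,x_K):(x_t,x_{t+1})\in R\text{ for all }t<K\},\qquad e_K(x_0,\dots,x_K)=(x_0,x_K).
$$

**Assumption D** (controllability). The map $e_k:\Omega_k\to M\times M$ is an $L$-submersion.

This is Kalman's rank condition along every admissible path. It holds with $k=1$ if $R=M\times M$, as for a smooth elliptic diffusion observed at a fixed time step. It also holds for order-$k$ chains with positive density on an $m$-manifold, where a state is a window of $k$ observations and $d=km$. It persists under small smooth deformations of $R$. Let $\mathcal P$ be the class defined by Assumptions B–D.

**Theorem 3** (Controllability and forgetting). *Suppose Assumptions B and C hold. If Assumption D holds, then $\Lambda_\infty(P)+\Lambda_\infty(P^*)\le C$. Conversely, if this sum is finite, then Assumption D holds for some $k$ and $L$.*

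**Remark 4.** Mixing alone does not make $\Lambda_\infty$ finite. The walk on $\mathbb T^2$ that moves a fixed small distance in a uniform direction is reversible and uniformly ergodic. Its straight paths are critical points of every $e_k$, so $\Lambda_\infty=\infty$.

Put

$$
\delta_n=\ell^{\frac{\alpha+1}{2\alpha+d+m}},\qquad \varepsilon_n=\ell^{\frac{\alpha}{2\alpha+d}}\vee\delta_n .
$$

**Theorem 4** (Moving manifolds). *There is an estimated Markov chain such that, under Assumptions B–D, with probability at least $1-n^{-1}$,*

$$
\mathbb W_\infty(\widehat{\mathbb P},\mathbb P)\le C\delta_n,\qquad \sup_{x\in M}\mathbb W_\infty(\widehat{\mathbb P}_x,\mathbb P_x)\le C\varepsilon_n .
$$

*Here $\widehat{\mathbb P}_x$ starts from a point of the estimated manifold nearest to $x$. The first bound has an extra factor $\log n$ if $d=m=1$, and the second has one if $m=2+d/\alpha$. Both bounds also hold in expectation.*

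*If $D\ge2d$ and $k\ge d/m$, the minimax risks over $\mathcal P$ for these two losses are at least $c\delta_n$ and $c\varepsilon_n$. Moreover, (2) holds with $\mathcal P$ in place of $\mathcal E$.*

**Remark 5.** The lower bounds use only two frames, so the rates are the same at every horizon. Free-running generation is polynomially easier than prompted generation exactly when $m<2+d/\alpha$, the phase boundary identified in [1].

The estimator $\widehat\nu$ of Theorem 4 belongs to $\mathcal P$. Its accuracy can be transferred to any conditional generator trained on synthetic pairs drawn from it.

**Corollary 1.** *Under Assumptions B–D, let $(\mu_x)$ be a conditional generator with*

$$
\int W_1\big(\mu_x,\widehat P(x,\cdot)\big)\,\widehat\pi(dx)\le\delta_n^{d+m+2}.
$$

*From a state $x\in\widehat M$, draw $x'$ from $\widehat\pi$ conditioned on $B(x,\delta_n)$, draw $Y\sim\mu_{x'}$, and move to a point of $\widehat M_x$ nearest to $Y$. Started from $\widehat\pi$, or from the projected prompt, this chain satisfies the upper bounds of Theorem 4.*

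The hypothesis is an average guarantee of the type proved in [1] for ReLU diffusion models. Here the statistical work is done by $\widehat\nu$. The last result shows that Assumption D cannot be dropped from Theorem 4.

**Proposition 1.** *Let $d=2$, $m=1$ and $D=4$. Over the class defined by Assumptions B and C alone, the minimax $\mathbb W_\infty$ risk for the first $\lceil C\log n\rceil$ frames is at least $c$. This remains true if the data are $n$ independent pairs from $\nu$.*

### 3.4 Proof highlights

For Theorem 1, we splice a $Q$-past to a $P$-future and move the splice forward one step at a time. Each move changes the law of two frames slightly. The change dies out into the future under $P$ and into the past under $Q^*$, so the displacements of any one frame are summable.

Call a manifold *regular* if it is $(2,C)$-regular. Call a law on it regular if its density is $C$-Lipschitz and lies in $[c,C]$. The first lemma turns density errors into almost-sure displacements.

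**Lemma 1** (Transport). *Let $\mu,\mu'$ be laws with densities $f,f'\ge c$ on a connected regular manifold. Suppose that*

$$
|(\mu-\mu')(\varphi)|\le\delta\int(|\varphi|+|\nabla\varphi|)\,d\mathrm{vol}
$$

*for all Lipschitz $\varphi$. Then $W_\infty(\mu,\mu')\le C\delta$. In particular, $W_\infty(\mu,\mu')\le C\|f-f'\|_\infty$.*

A maximal coupling makes rare large jumps, so it cannot bound $\Lambda_\infty$. We instead erase the likelihood ratio between two path laws by repeated single-site averaging, and realize each averaging step as a small displacement.

**Lemma 2** (Weakly dependent chains). *Let $\pi$ be a regular law on a connected manifold. Consider a Markov kernel $a(x,y)\pi(dy)$, where $|a-1|\le1/20$ and $a$ is $C$-Lipschitz in $x$. The chains started at $x$ and $x'$ can be coupled so that $|Z_i-Z'_i|\le C2^{-i}|x-x'|$ for all $i$, almost surely.*

Under Assumption D, Lemma 2 applies to the chain observed every $K$ steps. We fill in the remaining frames with bridges, after passing to a finite cover on which the bridge manifolds are connected. Theorem 4 then reduces to estimating $\nu$ in $W_\infty$. Complete proofs are in the appendices.

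## 4 Conclusion

For smooth controllable chains on compact manifolds, learning the stationary infinite trajectory has the same minimax rate as learning two frames. The regression cost of conditional generation is paid only when the first frame is prescribed.

Our constants depend on the ambient dimension and can be large when the noise is weak. The manifold estimator uses the model parameters, and we do not claim it is computationally efficient. We have not shown that the ReLU estimator of [1], trained directly on the observed pairs, attains the trajectory rate.

## Appendix A. Proof of Theorem 1

We use three standard facts about coordinatewise $L^p$ bounds on couplings.

- They add when couplings are glued.
- They survive weak limits, so it suffices to prove them at every finite horizon.
- Couplings satisfying them can be chosen measurably in a parameter, because a Borel set with nonempty compact sections has a Borel selection [21, Theorem 18.18].

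The left inequality is immediate. For the right one, put $\delta=W_p(\nu_P,\nu_Q)$. Let $(a_t)$ and $(a^*_t)$ be admissible sequences for $P$ and $Q^*$. Fix a coupling $\gamma$ of $\pi_Q$ and $\pi_P$ with $L^p$ cost at most $\delta$, and a horizon $H$.

For $0\le t\le H$, draw a stationary $Q$-path $x_0,\dots,x_t$. Then draw $\bar x_t\sim\gamma(\cdot\mid x_t)$, and run $P$ from $\bar x_t$ to obtain $x_{t+1},\dots,x_H$. Let $\mathbb H_t$ be the law of $(x_0,\dots,x_H)$. Let $\overline{\mathbb H}_t$ be its law after $x_t$ is replaced by $\bar x_t$. Then $\overline{\mathbb H}_0=\mathbb P$ and $\mathbb H_H=\mathbb Q$ on this horizon. Passing from $\overline{\mathbb H}_t$ to $\mathbb H_t$ moves only frame $t$, by at most $\delta$ in $L^p$.

Now compare $\mathbb H_t$ with $\overline{\mathbb H}_{t+1}$. Under either law, given frames $t$ and $t+1$, the past is a $Q^*$-chain from frame $t$ and the future is an independent $P$-chain from frame $t+1$.

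Under $\mathbb H_t$, the law of these two frames is within $\delta$ of $\nu_P$, because $(\bar x_t,x_{t+1})\sim\nu_P$. Under $\overline{\mathbb H}_{t+1}$, it is within $\delta$ of $\nu_Q$. Couple the two pairs at cost $3\delta$, then couple the pasts and futures as in the definition of $\Lambda_p$. Frame $s$ moves by at most $3\delta a^*_{t-s}$ if $s\le t$, and by at most $3\delta a_{s-t-1}$ if $s>t$. Summing over $t$ proves the theorem. ∎

We also need the simpler one-sided version of this argument.

**Lemma 3.** *Let $Q$ be a kernel on a compact set $M'$, and let $\iota:M'\to M$ be Borel. Suppose $|\iota x-x|\le\eta$ and $W_p(Q(x,\cdot),P(\iota x,\cdot))\le\eta$ for all $x\in M'$. Then*

$$
\mathbb W_p(\mathbb Q_x,\mathbb P_{\iota x})\le(1+2\Lambda_p(P))\,\eta .
$$

*Proof.* Let $Y\sim\mathbb Q_x$, and let $\mathbb H_t$ be the law of $(\iota Y_0,\dots,\iota Y_t)$ continued by $P$. Given $Y_0,\dots,Y_t$, frame $t+1$ under $\mathbb H_t$ and under $\mathbb H_{t+1}$ can be coupled at cost $2\eta$. Hence frame $s>t$ moves by at most $2\eta a_{s-t-1}$. Sum over $t$, and pay $\eta$ to replace $\iota Y$ by $Y$. ∎

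## Appendix B. Proof of Theorem 3

### B.1 Proof of Lemma 1

Cover the manifold by at most $C$ graph patches over balls, chosen so that the half-size patches already cover it. When two half-size patches meet, the full patches overlap in volume at least $c$. Chaining the Euclidean Poincaré inequality, and using connectedness, gives $\inf_b\int|\varphi-b|\le C\int|\nabla\varphi|$. Therefore

$$
|(\mu-\mu')(\varphi)|\le C\delta\int|\nabla\varphi| .
$$

For a closed set $E$, take $\varphi=(1-\operatorname{dist}(\cdot,E)/r)_+$ and $S=\{0<\varphi<1\}$. The gradient is at most $1/r$ and vanishes almost everywhere outside $S$. Thus

$$
\mu(E)-\mu'(E\cup S)=(\mu-\mu')(\varphi)-\int_S\varphi\,d\mu-\int_S(1-\varphi)\,d\mu'\le(C\delta/r-c)\operatorname{vol}(S).
$$

For $r=C\delta/c$, we get $\mu(E)\le\mu'(E^r)$ for every closed $E$. By Strassen's theorem [22], this is equivalent to $W_\infty(\mu,\mu')\le r$. ∎

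### B.2 Proof of Lemma 2

Let $\mathbb S$ be the law of $(Z_1,\dots,Z_H)$ started at $x$. The law started at $x'$ is $F_0\mathbb S$, where

$$
F_0=a(x',z_1)/a(x,z_1)\in[1/2,2].
$$

Let $E_i$ be conditional expectation under $\mathbb S$ given all coordinates except the $i$th. Let $o_i(F)$ be the largest change in $F$ caused by changing coordinate $i$ alone. Set $V(F)=\sum_i2^io_i(F)$. Then $V(F_0)\le C|x-x'|$.

The conditional law of $Z_i$ depends only on its neighbors. Its $\pi$-density lies between $(19/21)^2>4/5$ and $5/4$, so any two such laws are within $1/5$ in total variation. Consequently $o_i(E_iF)=0$, and for $j\ne i$,

$$
o_j(E_iF)\le o_j(F)+\tfrac15\,o_i(F)\,\mathbf 1_{\{|j-i|=1\}} .
$$

It follows that

$$
V(E_iF)\le V(F)-\tfrac12\,2^io_i(F).\tag{3}
$$

Suppose $F\in[1/2,2]$ is a density with respect to $\mathbb S$. The laws $F\mathbb S$ and $(E_iF)\mathbb S$ have the same marginal off coordinate $i$. Their conditional densities at $i$ are bounded below and differ by at most $Co_i(F)$. By Lemma 1, they can be coupled by moving only coordinate $i$, by at most $Co_i(F)$.

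Define $F_r=E_{i_r}F_{r-1}$, where $i_r$ maximizes $2^io_i(F_{r-1})$. Every $F_r$ lies in $[1/2,2]$. By (3), $V(F_r)\le(1-\frac1{2H})V(F_{r-1})$, so $F_r\to1$ uniformly. Telescoping (3) gives

$$
\sum_r2^{i_r}o_{i_r}(F_{r-1})\le2V(F_0).
$$

The total displacement of coordinate $i$ is therefore at most $C2^{-i}|x-x'|$, independently of $H$. ∎

### B.3 Disintegration and bridges

**Lemma 4.** *Let $\mu$ be a regular law on $A$, and let $B$ be a connected regular manifold. Let $e:A\to B$ be a $C$-submersion given by a coordinate projection. Then $e$ is a fiber bundle, and $e_\#\mu$, the fibers and the conditional laws $\mu_b$ are regular. The map $b\mapsto\mu_b$ is weakly continuous. If the fibers are connected, then $W_\infty(\mu_b,\mu_{b'})\le C|b-b'|$.*

*Proof.* The first claim is Ehresmann's theorem for proper submersions. The inverse function theorem gives at most $C$ charts $\Psi_l(b,z)$ of radius $c$ with $e\circ\Psi_l(b,z)=b$. These charts and their inverses have bounded $C^{1,1}$ norms. A partition of unity gives

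$$
\mu=\sum_l(\Psi_l)_\#\big(f_l(b,z)\,db\,dz\big),
$$

where each $f_l$ is nonnegative, Lipschitz, and supported at distance $c$ from the boundary of its chart. The marginal density is $Z(b)=\sum_l\int f_l(b,z)\,dz\in[c,C]$, and

$$
\mu_b=Z(b)^{-1}\sum_l\Psi_l(b,\cdot)_\#f_l(b,\cdot).
$$

This proves regularity and continuity.

For $|b-b'|\le c$, consider $Z(b')^{-1}\sum_l\Psi_l(b,\cdot)_\#f_l(b',\cdot)$. This law is within $C|b-b'|$ of $\mu_{b'}$ in $W_\infty$. It lives on the fiber over $b$, where its density differs from that of $\mu_b$ by at most $C|b-b'|$. Apply Lemma 1. For $|b-b'|>c$ the bound is trivial. ∎

Apply Lemma 4 to $R\to M$. It shows that $\pi$ is regular and that

$$
W_\infty(P(x,\cdot),P(x',\cdot))\le C|x-x'|.\tag{4}
$$

Locally, a transition has the form $y=G(x,z)$, where $z$ is a linear projection of $y$. The conditional density of $z$ is Lipschitz in $(x,z)$ and bounded below. The charts $(x_0,z_1,\dots,z_K)$ then show that $\Omega_K$ and the stationary path law on it are regular, with constants depending also on $K$.

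Now assume D. For $K\ge k$, the map $e_K$ is a $C_K$-submersion: extend a given initial tangent vector for $K-k$ steps, then use $e_k$. By Lemma 4,

$$
P^K(x,dy)=a_K(x,y)\,\pi(dy),
$$

with $a_K$ Lipschitz and bounded above and below. This identity, and the decomposition of $\mathbb P_x$ into bridges, extend from almost every $x$ to every $x$ by weak continuity. Since $c\le a_k\le C$, Doeblin's contraction gives

$$
\|a_K-1\|_\infty\le Ce^{-cK}.\tag{5}
$$

**Lemma 5.** *Every chain in $\mathcal P$ is the projection of a chain on a connected cover $\widetilde M\to M$ of degree at most $C$. The lifted chain satisfies Assumptions B–D with larger constants. For some $K_0\le C$, its endpoint maps have connected fibers for all $K\ge K_0$.*

*Proof.* Let $G$ be the fundamental group of $M$. The two projections induce homomorphisms $u,v$ from the fundamental group of $R$ to $G$. Both are surjective, because the fibers are connected. Define

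$$
\Gamma_0=\{1\},\qquad\Gamma_{j+1}=v(u^{-1}\Gamma_j).
$$

These are increasing normal subgroups, so base points play no role.

The space of admissible $j$-step paths from a fixed $x$ is connected. Its endpoint map sends its fundamental group onto $\Gamma_j$. This follows by induction: by homotopy lifting, a loop in $R$ is homotopic to the last transition of a loop of $(j+1)$-step paths exactly when its first projection lies in $\Gamma_j$.

For $j\ge k$, the homotopy exact sequence shows that the fibers of $e_j$ have $[G:\Gamma_j]$ components. A regular manifold has at most $C$ components, so $[G:\Gamma_k]\le C$. The sequence is constant once two consecutive terms agree. It therefore stabilizes at some $\Gamma$ by a time $K_0$ with $k\le K_0\le C$.

We have $u^{-1}\Gamma\subset v^{-1}\Gamma$, and both subgroups have index $[G:\Gamma]$, so they are equal. Let $\widetilde M$ be the cover associated with $\Gamma$. Its pullbacks to $R$ by the two projections are then isomorphic connected covers. An isomorphism identifies them with a manifold $\widetilde R\subset\widetilde M\times\widetilde M$. Each transition has a unique lift once either endpoint is lifted. Spread $\nu$ equally over the sheets of $\widetilde R$. Both marginals are then the equally spread lift of $\pi$.

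To embed $\widetilde M$, take a smooth partition of unity subordinate to at most $C$ small patches of $M$. Append one coordinate for each sheet over each patch, equal to the partition function on that sheet and zero elsewhere. Distinct sheets are then $c$-separated, so all local bounds lift.

Finally, let $K\ge K_0$. The lifted endpoint map is a proper submersion into a connected manifold, hence onto. Fix a lift of $x$. The $[G:\Gamma]$ components of $e_K^{-1}(x,y)$ must reach all $[G:\Gamma]$ lifts of $y$, so exactly one component reaches each. ∎

### B.4 Completion of the proof

Assume D and pass to the cover of Lemma 5. This loses nothing, because $x,x'$ have lifts at distance at most $C|x-x'|$ and the covering map is Lipschitz. By (5), choose a constant $K\ge K_0$ with $|a_K-1|\le1/20$. Lemma 2 couples the frames $X_{iK}$ and $X'_{iK}$ within $C2^{-i}|x-x'|$.

Given these frames, the intervening bridges are independent. By Lemma 4, their laws are $W_\infty$-Lipschitz in their endpoints. Hence we can arrange

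$$
|X_t-X'_t|\le C2^{-t/K}|x-x'|\qquad\text{for all }t.
$$

The assumptions are invariant under time reversal, so the same holds for $P^*$.

Conversely, let $(a_t)$ and $(a^*_t)$ be summable admissible sequences for $P$ and $P^*$. Choose $K\ge1$ with $a_Ka^*_K<1$. Suppose $e_K$ is critical at $(x_0,\dots,x_K)$. Then there are vectors $\lambda_0\in T_{x_0}M$ and $\lambda_K\in T_{x_K}M$, not both zero, such that

$$
\langle\lambda_0,\xi_0\rangle=\langle\lambda_K,\xi_K\rangle\qquad\text{for every tangent path }\xi .
$$

Move $x_0$ slightly in a direction $\xi_0$. Every admissible path from $x_0$ lies in the support of $\mathbb P_{x_0}$. The coupling therefore supplies an admissible path from the new point whose $t$th frame moves by at most $a_t$ times the initial displacement. A limit of difference quotients is a tangent path with $|\xi_K|\le a_K|\xi_0|$.

Thus $|\lambda_0|\le a_K|\lambda_K|$. Time reversal gives $|\lambda_K|\le a^*_K|\lambda_0|$, so both vectors vanish, a contradiction. Hence $e_K$ is a submersion, and compactness supplies $L$. ∎

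## Appendix C. Upper bounds in Theorem 2

Let $U_i=(X_{i-1},X_i)$, and let $\nu_n$ be the empirical law of $U_1,\dots,U_n$. In both $\mathcal E$ and $\mathcal P$, the $(k+1)$-step kernel of $(U_i)$ dominates $c\nu$. Its pseudo spectral gap is therefore bounded below. Bernstein's inequality for stationary chains with such a gap [19, Theorem 3.4] gives, for bounded $\varphi$ and with probability at least $1-2e^{-s}$,

$$
|(\nu_n-\nu)(\varphi)|\le C\Big(\sqrt{\nu(\varphi^2)\,s/n}+\|\varphi\|_\infty\,s/n\Big).\tag{6}
$$

Under Assumption A, both $P$ and $P^*$ are Lipschitz in total variation and have $k$-step densities at least $c$. Couple the first step maximally, which fails with probability at most $C|x-x'|$. After a failure, retry every $k$ steps, and keep the chains together once they meet. This gives $\Lambda_1(P)+\Lambda_1(P^*)\le C$.

**Part (a).** Put $h=n^{-1/(2\alpha+2d)}$, and let $\bar f$ be the Fourier series of $\nu_n$ truncated to $|\xi|\le1/h$. By Jackson's inequality and (6),

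$$
\mathbb E\|\bar f-f\|_{H^{-1}}^2\le Ch^{2\alpha+2}+\frac Cn\sum_{\xi\in\mathbb Z^{2d},\ 0<|\xi|\le1/h}|\xi|^{-2}\le Ch^{2\alpha+2},
$$

with an extra logarithm if $d=1$. From a countable dense subset of $\mathcal E$, choose a density whose $H^{-1}$ distance to $\bar f$ is within $1/n$ of the infimum. Since $W_1\le C\|\cdot\|_{H^{-1}}$, Theorem 1 gives the upper bound.

**Part (b).** Put $h=\sqrt\tau$, so that $\ell=h^{2d+2}$. Let $\nu_n^\circ$ be the empirical law of the $n+1$ cyclic pairs, and let $\phi$ now denote the heat kernel on $\mathbb T^{2d}$. The density $\widehat f=\nu_n^\circ*\phi_\tau$ has equal marginals. Write $\widehat\nu$, $\widehat P$ and $\widehat{\mathbb P}$ for the associated pair law, kernel and trajectory law.

Set $\Delta_\sigma=(\nu_n^\circ-\nu)*\phi_{\sigma^2}$. Apply (6) on a polynomially fine grid and at dyadic scales; the closing pair contributes less than the last term of (6). With probability at least $1-n^{-1}$,

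$$
\|\Delta_\sigma\|_\infty+\sigma\|\nabla\Delta_\sigma\|_\infty\le C\sqrt\ell\,\sigma^{-d}\qquad(h\le\sigma\le1).
$$

Intermediate scales follow because heat flow contracts the supremum norm. For $\sigma\ge1$, we have $\|\nabla\Delta_\sigma\|_\infty\le C\sqrt\ell\,e^{-\sigma^2/2}$.

Taking $\sigma=h$ gives $\|\widehat f-f\|_\infty\le Ch$ and $\|\nabla\widehat f\|_\infty\le C$. Hence $\widehat f$ satisfies Assumption A with a larger constant. The heat equation gives $\widehat f-f=\operatorname{div}F$, where

$$
F=\frac12\int_0^\tau\nabla f*\phi_s\,ds-\int_h^\infty\sigma\,\nabla\Delta_\sigma\,d\sigma .
$$

Thus $\|F\|_\infty\le C\tau$, with an extra logarithm if $d=1$. This bounds $W_1(\widehat\nu,\nu)$. If $k=1$, it also bounds $W_\infty(\widehat\nu,\nu)$ by Lemma 1, and Theorem 3 applies to both chains with $m=d$. Theorem 1 now gives the stated bounds for $\widehat{\mathbb P}$.

If the backward diffusion started from the exact time-$T$ mixture, its output would have law $\widehat P(x,\cdot)$. That mixture has density $1+O(e^{-T/2})$. The uniform start therefore changes the output density by a factor $1+O(1/n)$. By Lemma 3, together with Lemma 1 when $p=\infty$, this changes the trajectory law by $O(1/n)$. ∎

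## Appendix D. Upper bounds in Theorem 4 and Corollary 1

### D.1 The estimator

Put $N=d+m$ and $h=\ell^{1/(2\alpha+N)}$, so that $\delta_n=h^{\alpha+1}$. Fix a finite smooth partition of unity $(\chi_l)$ on $B(0,L)\subset\mathbb R^{2D}$, with supports in balls of a small constant radius $r_0$.

On $\mathbb R^d$ and $\mathbb R^m$, take continuous compactly supported tensor Daubechies bases $\psi_{j,a}$, scaled to have supremum norm of order one. Include the scaling functions in level $0$, and require vanishing moments up to order $\lceil\alpha\rceil$. Consider the tests

$$
\varphi(x,y)=\chi_l(x,y)\,\psi_{j,a}(x_I)\,\psi_{j',a'}(y_{I'}),\qquad 2^{jd+j'm}\ell\le1,
$$

where $I,I'$ range over coordinate sets of sizes $d,m$. At most $Cn$ of these tests are nonzero.

Call $\nu'\in\mathcal P$, with support $R'$, *feasible* if

1. every $U_i$ is at distance less than $h^{\alpha+1}$ from $R'$;
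2. every point of $R'$ is at distance less than $h$ from some $U_i$;
3. every test satisfies $|(\nu'-\nu_n)(\varphi)|<C_1\big(\sqrt{\nu'(\varphi^2)\ell}+\ell\big)$.

Apply (6) to the tests and to the balls of an $h/4$-net of $R$, each of which has mass at least $ch^N\gg\ell$. For large $C_1$, the true law is feasible with probability at least $1-n^{-1}$.

Feasibility is an open condition for weak convergence of $\nu'$ together with Hausdorff convergence of $R'$. Fix a sequence that is dense in $\mathcal P$ for this topology. Let $\widehat\nu$ be its first feasible member, or its first member if none is feasible. It suffices to compare two feasible laws $\nu$ and $\nu'$.

### D.2 Common charts

The supports $R,R'$ are within Hausdorff distance $2h$. Take $u\in R$ and $u'\in R'$ with $|u-u'|\le2h$. For a unit vector $\xi\in T_uR$, the point $u+\sqrt h\,\xi$ is within $Ch$ of $R'$, hence of $u'+T_{u'}R'$. The two tangent spaces therefore make an angle $O(\sqrt h)$. The same holds for $M$ and $M'$.

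For each $\chi_l$ whose support meets $R\cup R'$, choose $(x_l,y_l)\in R$ within $2h$ of that support. By the Cauchy–Binet formula, some coordinate projections $I$ and $I'$ are bounded below by $c$ on $T_{x_l}M$ and $T_{y_l}M_{x_l}$ respectively. Since $R\to M$ is an $L$-submersion, the projection $(x_I,y_{I'})$ is bounded below on the tangent space of $R$.

Locally, $R$ and $R'$ are thus graphs over one ball $B_l\subset\mathbb R^N$ of constant radius. Their parametrizations $g_l,g'_l$ have bounded $(\alpha+1)$-Hölder norms. Choose $r_0$ so small that the parts of $R$ and $R'$ in the support of $\chi_l$ lie in these graphs over $\frac14B_l$.

By conditions 1 and 2, $|g_l-g'_l|\le Ch^{\alpha+1}$ on a $Ch$-dense subset of $\frac34B_l$. Let $q$ be the Taylor polynomial of degree $\lceil\alpha\rceil$ of $g_l-g'_l$ at a point of $\frac12B_l$. On the ball of radius $Ah$ about that point, Markov's polynomial inequality gives

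$$
\|q\|_\infty\le C(Ah)^{\alpha+1}+(C/A)\|q\|_\infty .
$$

Taking $A$ to be a large constant yields

$$
|g_l-g'_l|\le Ch^{\alpha+1}\quad\text{on }\tfrac12B_l.\tag{7}
$$

### D.3 Densities in the charts

Let $f_l,f'_l$ be the densities of $\chi_l\nu,\chi_l\nu'$ in the coordinates $(s,z)=(x_I,y_{I'})$. They have bounded $\alpha$-Hölder norms and are supported in $\frac14B_l$. Put $w_l=f'_l-f_l$. Its coefficients at levels $(j,j')$ are at most $Cb_{j,j'}$, where

$$
b_{j,j'}=\min\Big\{2^{-\alpha(j\vee j')},\ \big(2^{jd+j'm}\ell\big)^{1/2}\Big\}.
$$

The first bound comes from vanishing moments. The second comes from condition 3 when $2^{jd+j'm}\ell\le1$, and is trivial otherwise. By dominated convergence, $\|w_l\|_\infty\le C\sum b_{j,j'}=o(1)$.

A wavelet of level $j\ge1$ is $2^{-j}$ times a partial derivative of a bounded function supported in the same cube. These cubes have bounded overlap. Integration by parts gives, for compactly supported Lipschitz $\varphi$ on $\mathbb R^N$ and on $\mathbb R^m$ respectively,

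$$
\Big|\int\varphi\,w_l\Big|\le C\Sigma_1\|\varphi\|_{W^{1,1}},\qquad\sup_s\Big|\int\varphi(z)\,w_l(s,z)\,dz\Big|\le C\Sigma_2\|\varphi\|_{W^{1,1}},\tag{8}
$$

where $\Sigma_1=\sum2^{-(j\vee j')}b_{j,j'}$ and $\Sigma_2=\sum2^{-j'}b_{j,j'}$.

*Bounding $\Sigma_1$.* Group terms by $i=j\vee j'$. Levels with $2^{-i}\ge h$ contribute at most

$$
C\sqrt\ell\sum_{2^{-i}\ge h}2^{i(N/2-1)}\le Ch^{\alpha+1},
$$

with an extra logarithm if $N=2$. For $2^{-i}<h$, use $\min(A,B)\le A^{1-\theta}B^\theta$ with $\theta=1/(\alpha+N/2)$. Level $i$ then contributes at most $Ch2^{-\alpha i}$, and this tail sums to $Ch^{\alpha+1}$. Thus $\Sigma_1\le C\delta_n$, apart from the stated logarithm.

*Bounding $\Sigma_2$.* For fixed $j'$,

$$
2^{-j'}\sum_jb_{j,j'}\le C\,2^{-j'}\big(2^{j'm}\ell\big)^{\alpha/(2\alpha+d)}.
$$

Over $2^{-j'}\ge h$, these bounds form a geometric series whose end terms are of order $\ell^{\alpha/(2\alpha+d)}$ and $h^{\alpha+1}$. Its ratio is one only when $m=2+d/\alpha$. For $2^{-j'}<h$, the terms with $j\le j'$ belong to the tail of $\Sigma_1$, and those with $j>j'$ sum to at most $C2^{-(\alpha+1)j'}$. Thus $\Sigma_2\le C\varepsilon_n$, again apart from the stated logarithm. We suppress these logarithms below.

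### D.4 The two rates

**Free-running generation.** The law $\widetilde\nu=\sum_l(g_l)_\#f'_l$ lives on $R$. By (7), it is within $C\delta_n$ of $\nu'$ in $W_\infty$. Its density is $f+o(1)$, hence bounded below.

For a Lipschitz $\varphi$ on $R$, apply (8) to each $\varphi\circ g_l$ multiplied by a cutoff equal to one on $\frac14B_l$. Since $R$ is connected, Lemma 1 gives $W_\infty(\widetilde\nu,\nu)\le C\delta_n$. Hence $W_\infty(\nu',\nu)\le C\delta_n$, and Theorems 1 and 3 prove the first bound.

**Prompted generation.** Fix $x\in M$. Since $r_0$ is small and the tests include every coordinate set, we may use one set $I$ for all $l$ with $|x_l-x|\le4r_0$. Only these $l$ enter the sums below. Let $x'$ be the nearby point of $M'$ with $x'_I=x_I=:s$. By (7), $|x-x'|\le C\delta_n$.

Write $G_l,G'_l$ for the second components of $g_l,g'_l$. Then

$$
P(x,\cdot)=\frac1Z\sum_lG_l(s,\cdot)_\#f_l(s,\cdot),\qquad P'(x',\cdot)=\frac1{Z'}\sum_lG'_l(s,\cdot)_\#f'_l(s,\cdot).
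$$

Here $Z,Z'\ge c$, and $|Z-Z'|\le C\varepsilon_n$ by (8). Replace $G'_l$ by $G_l$, at a cost $C\delta_n$. The second part of (8) and Lemma 1 on $M_x$ then give

$$
W_\infty(P(x,\cdot),P'(x',\cdot))\le C\varepsilon_n .
$$

By (7), $M$ and $M'$ are within Hausdorff distance $C\delta_n$. Together with (4), this verifies the hypotheses of Lemma 3 with $Q=P'$, $\eta=C\varepsilon_n$ and $\iota$ a nearest-point map. By Theorem 3, changing the starting point by $O(\delta_n)$ costs $O(\delta_n)$. This proves the second bound. Both losses are bounded, so the bounds in expectation follow. ∎

### D.5 Proof of Corollary 1

Write $\delta=\delta_n$, and let $Q$ be the kernel described in the corollary. We have $\widehat\pi(B(x,\delta))\ge c\delta^d$. Using (4), we can therefore couple $Y$ with $Y'\sim\widehat P(x',\cdot)$ and $Y''\sim\widehat P(x,\cdot)$ so that

$$
\mathbb E|Y-Y'|\le C\delta^{m+2},\qquad|Y'-Y''|\le C\delta .
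$$

Projection onto $\widehat M_x$ at most doubles the distance to $Y''$. By Markov's inequality, every nonempty closed $E\subset\widehat M_x$ satisfies

$$
Q(x,E)\le\widehat P(x,E^{C_2\delta})+C\delta^{m+1}.
$$

Either $E^{(C_2+3)\delta}$ contains $\widehat M_x$, or by connectedness some point of $\widehat M_x$ is at distance exactly $(C_2+2)\delta$ from $E$. In the latter case, its $\delta$-ball has mass at least $c\delta^m$, which absorbs the additive term. In both cases $Q(x,E)\le\widehat P(x,E^{(C_2+3)\delta})$.

Strassen's theorem gives $W_\infty(Q(x,\cdot),\widehat P(x,\cdot))\le C\delta$. Apply Lemma 3 and Theorem 3 to $\widehat P$, and then Theorem 4. ∎

## Appendix E. Lower bounds

### E.1 Theorems 2 and 4

Take $M=\mathbb T^d$ and

$$
R=\big\{\big((u_1,\dots,u_d),(u_{m+1},\dots,u_N)\big):u\in\mathbb T^N\big\},\qquad N=d+m.
$$

Assumptions B and D hold when $km\ge d$. The case $m=d$ is the setting of Theorem 2.

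Let $\psi$ be smooth, odd, supported in $[-1,1]$ and positive on $(0,1)$. We use two families of bumps:

$$
\text{(I)}\ \ \Psi_a=\prod_{i\le N}\psi\Big(\frac{u_i-a_i}h\Big),\quad q=N;\qquad\text{(II)}\ \ \Psi_a=\cos u_N\prod_{i\le d}\psi\Big(\frac{u_i-a_i}h\Big),\quad q=d.
$$

The centers $a$ form a $6h$-separated grid of $J\asymp h^{-q}$ points. For $\omega\in\{0,1\}^J$, let $\nu_\omega$ have Haar density $1+w_\omega$, where $w_\omega=c_0h^\alpha\sum_a\omega_a\Psi_a$.

Each bump integrates to zero in $u_1$ and in $u_N$, so both marginals are uniform. For small $c_0$, these laws belong to the relevant class. The Kullback–Leibler divergence of the observed path from the path with $\omega=0$ is

$$
n\int(1+w_\omega)\log(1+w_\omega)\le n\int w_\omega^2\le Cc_0^2\,nh^{2\alpha+q}\sum_a\omega_a.
$$

We apply Fano's method [20, Theorem 2.5]. If the hypotheses are $2r$-separated and their divergences are at most a small multiple of the logarithm of their number, then the minimax risk is at least $cr$.

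*Losses with $p=1$.* Take $h^{2\alpha+q}=1/n$. The Varshamov–Gilbert lemma gives $e^{cJ}$ vectors, including $0$, at mutual Hamming distance at least $J/8$.

In family (I), the Lipschitz test $ch\sum_a(\omega_a-\omega'_a)\Psi_a$ gives $W_1(\nu_\omega,\nu_{\omega'})\ge ch^{\alpha+1}$. In family (II), the test $\cos u_N$ separates the kernels by $ch^\alpha$ in integrated $W_1$. This proves the lower bounds of Theorem 2, and also (2) for $\mathcal P$.

*Losses with $p=\infty$.* Take $h^{2\alpha+q}=\ell$, and use $0$ and the $J$ unit vectors.

In family (I), a law with the bump at $a$ gives the cube $E=a+[0,h]^N$ an excess mass of at least $ch^{\alpha+N}$. Under any other hypothesis, enlarging $E$ by $r\le h/2$ adds mass at most $Crh^{N-1}$. The pair laws are therefore $ch^{\alpha+1}$-separated in $W_\infty$. Their first marginals agree, so the kernels are at least as far apart in $\sup_xW_\infty$.

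In family (II), the conditional means of $\cos u_N$ differ by $ch^\alpha$ at some $x$. Together these give the lower bounds $c\delta_n$ and $c\varepsilon_n$. ∎

### E.2 Proof of Proposition 1

Write states as $(\theta,w)\in\mathbb T^2$, and put $\Delta=w'-w$ for a transition. Let $0\le b\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. Define $R_\eta$ by requiring $\theta'$ to be the image of $\theta$ under the time-$(\sin\Delta)$ flow of the vector field

$$
\sin\theta+\eta^{\alpha+1}b(\theta/\eta)\cos\Delta .
$$

For $R_0$, omit the second term.

Exchanging the two states reverses the flow, so $R_\eta$ is symmetric. Its normalized volume $\nu_\eta$ therefore has equal marginals. The vector fields have uniformly bounded $(\alpha+1)$-Hölder norms, and $(\theta,w,w')$ are global coordinates on $R_\eta$. Hence Assumptions B and C hold uniformly.

The manifolds $R_\eta,R_0$ and their kernels agree where $|\theta|>C\eta$. The pair laws are thus within $C\eta$ in total variation. Under either sampling scheme, a union bound shows that the data laws are within $Cn\eta$. Take $\eta=c/n$, so that this is at most $1/2$.

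Along every $R_0$-path, $\sin\theta$ keeps its sign. We construct an $R_\eta$-path along which it does not. A step with $\Delta=\pm\pi/2$ multiplies $\tan(\theta/2)$ by $e^{\pm1}$.

1. Start at $\theta=-\pi/2$ and take $O(\log n)$ contracting steps, until $|\theta|\le\eta^{\alpha+2}$.
2. Take one step with $\Delta=\pi/4$. This step is $C$-Lipschitz in $\theta$ and sends $0$ to at least $\eta^{\alpha+1}/2$. We therefore arrive in $[\eta^{\alpha+1}/4,\,C\eta]$.
3. Take $O(\log n)$ expanding steps, until $\tan(\theta/2)\in[1,e]$.

Along this path, $\sin\theta$ goes from $-1$ to more than $1/2$. The path lies in the support of the perturbed stationary law and is at uniform distance more than $1/2$ from every $R_0$-path. The two laws of the first $\lceil C\log n\rceil$ frames are therefore $1/2$-separated in $\mathbb W_\infty$. Le Cam's two-point bound completes the proof. ∎
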